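# Projection-adjusted treatment effect estimators under the null hypothesis in covariate-adaptive randomized trials

Claude

*Autonomous unpublished manuscript*

**Abstract:** A common way to guarantee an efficiency gain from generalized linear model (GLM) adjustment is to project the outcome onto the fitted means of all treatment arms. The theory for this step relies on a rank condition that fails whenever the treatment has no effect. We derive the distribution of the projection estimator under this null hypothesis. With a misspecified GLM, the limit need not be normal. If one stratum and $q$ fitted coefficients are used, the exact worst-case limit of the squared Wald statistic is $\chi^2_q$. A nominal 5% test can therefore reject with probability approaching 28% for three coefficients and 95% for ten. When $q$ diverges, normality returns with a new variance, which can exceed that of the unadjusted estimator by any factor. Transfer learning replaces the sparsity of the target coefficient by that of the source–target contrast. However, a source treatment effect of order $n^{-1/2}$ can then bias the target estimator to first order. A suitably tuned ridge projection restores validity and the efficiency guarantee without a rank condition.

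*Key words and phrases:* covariate-adaptive randomization, generalized linear models, projection method, transfer learning, type I error.

## 1. Introduction

Trials that use covariate-adaptive randomization (CAR) are often analyzed with a working model for the outcome. The aim is to improve on the stratified difference in means (Bugni et al., 2019) without requiring the model to be correct. For discrete outcomes a GLM is natural, but a misspecified GLM can lose efficiency (Guo and Basse, 2023; Cohen and Fogarty, 2024).

Cohen and Fogarty (2024) addressed this loss by regressing the outcome on the fitted means of both arms. Bannick et al. (2025) developed a version for CAR. Gu et al. (2026) combined this projection step with lasso and transfer learning fits, obtaining the GLM-P and TL-P estimators. They showed that both are asymptotically normal, with a common variance no larger than that of the unadjusted estimator.

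The last two papers assume that the covariance matrix of the limiting regressors is positive definite, as do Wang and Chan (2026). If the treatment has no effect, the two limiting mean functions coincide and this assumption fails. These results thus omit the basic case for type I error control. Ma et al. (2026) allow a singular limit but require the Moore–Penrose inverse of the sample Gram matrix to be bounded in probability. That also fails here, because the fitted means are close without being equal. Jiang et al. (2023) noted that near collinearity can distort size in small samples and suggested a ridge penalty of order $1/n$. To our knowledge, neither the null distribution nor the extent of the distortion has been determined.

**Main contributions:** We ask what the projection estimator does when the treatment does nothing.

1. **The null distribution and its exact worst case.** In Section 3, we derive the limit (Theorem 1). The second moment of the limiting Wald statistic is at most $q$, and with one stratum its square is stochastically at most $\chi^2_q$. Both bounds are sharp (Theorem 2).

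2. **Loss of the efficiency guarantee.** For diverging $q$, we identify a normal limit whose variance can be arbitrarily larger than both the reported and the unadjusted variance (Theorem 3).

3. **The role of the source trial.** In Section 4, we show that a small source effect can make the target Wald statistic behave like a positive $\chi_{Kq}$ variable, where $K$ is the number of strata. This is the worst case to within one degree of freedom (Theorem 4).

4. **A remedy.** In Section 5, we give the ridge penalties under which the projection is valid without a rank condition (Theorem 5).

## 2. Framework

Let $\{Y_i(0),Y_i(1),X_i,B_i\}_{i=1}^n$ be i.i.d., with covariates $X_i\in\mathbb R^p$ and stratum $B_i\in\{1,\ldots,K\}$. The assignment is $A_i\in\{0,1\}$, the observed outcome is $Y_i=Y_i(A_i)$, and $\tau=E\{Y(1)-Y(0)\}$. The dimension and the distribution may depend on $n$, while $K$ and $p_{[k]}=\Pr(B=k)>0$ are fixed. Let $n_{[k]}$ and $n_{[k]a}$ be the stratum and arm counts, $p_{n[k]}=n_{[k]}/n$, and $\hat\pi_{[k]a}=n_{[k]a}/n_{[k]}$.

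**Assumption 1.** *Given all stratum labels, the assignments are independent of the potential outcomes and covariates. Moreover, $\hat\pi_{[k]a}\xrightarrow{P}\pi_{[k]a}\in(0,1)$.*

Put $\omega_{[k]}^2=p_{[k]}/(\pi_{[k]0}\pi_{[k]1})$. We omit $[k]$ from stratum-specific quantities when there is no ambiguity, including inside sums over $k$. Within a stratum, $P$ denotes the population mean and $\mathbb P_a$ the sample mean in arm $a$. We write $\langle g,g'\rangle=P(gg')$ and $\|g\|^2=Pg^2$. Vector norms are $|\cdot|_1$, $|\cdot|_2$ and $|\cdot|_\infty$, and $C$ denotes a constant independent of $n$.

The working GLM has cumulant function $\psi$ and population coefficient $\beta(a)=\arg\min_bP\{\psi(X^\top b)-Y(a)X^\top b\}$.

**Assumption 2.** *$\psi$ is three times continuously differentiable and $\psi''>0$. Almost surely, $|X|_\infty\le C$, $|X^\top\beta(a)|\le C$ and $E\{Y(a)^4\mid X,B\}\le C$.*

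Given offsets $\tilde\beta(a)$ independent of the target data, let $\hat\beta(a)=\tilde\beta(a)+\hat\delta(a)$, where
$$
\hat\delta(a)=\arg\min_\delta\ \mathbb P_a\big[\psi\{X^\top(\tilde\beta(a)+\delta)\}-YX^\top\{\tilde\beta(a)+\delta\}\big]+\lambda|\delta|_1 .
$$
Let $\hat\mu_a=\psi'\{X^\top\hat\beta(a)\}$ and $\hat\Psi=(\hat\mu_0,\hat\mu_1)^\top$. Regress $Y$ on an intercept and $\hat\Psi$ in arm $a$, obtaining the slope $\hat\gamma_a$ and residual variance $\hat\sigma_a^2$. The projection estimator is
$$
\hat\tau^{\rm proj}=\sum_kp_{n[k]}(\mathbb P_1-\mathbb P_0)\{Y-\hat\Psi^\top(\hat\pi_0\hat\gamma_1+\hat\pi_1\hat\gamma_0)\}.\tag{2.1}
$$
This is GLM-P when $\tilde\beta(a)=0$, and TL-P when $\tilde\beta(a)$ is the lasso fit from a source trial. With $\tilde\beta(a)=0$, $\lambda=0$ and $K=1$, it is the estimator of Cohen and Fogarty (2024).

The sample analogue of the variance in Theorem 3 of Gu et al. (2026) is
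$$
\hat V=\sum_kp_{n[k]}\Big[\frac{\hat\sigma_0^2}{\hat\pi_0}+\frac{\hat\sigma_1^2}{\hat\pi_1}+\widehat{\rm var}\{\hat\Psi^\top(\hat\gamma_1-\hat\gamma_0)\}+(\mathbb P_1Y-\mathbb P_0Y-\hat\tau_{\rm ben})^2\Big].
$$
Here $\widehat{\rm var}$ is the sample variance in the stratum. The benchmark $\hat\tau_{\rm ben}=\sum_kp_{n[k]}(\mathbb P_1Y-\mathbb P_0Y)$ has asymptotic variance $V_{\rm ben}$. The Wald statistic is $T_n=\sqrt n\,\hat\tau^{\rm proj}/\hat V^{1/2}$.

## 3. Projection under the null hypothesis

### 3.1 The limit distribution

Sections 3 and 4 assume
$$
H_0:\quad Y(0)\text{ and }Y(1)\text{ have the same distribution given }(X,B).
$$
Then $\beta(0)=\beta(1)=\beta$. Write
$$
\mu=\psi'(X^\top\beta),\qquad w=\psi''(X^\top\beta),\qquad r=Y-\mu .
$$
Let $Mg$ be the residual from the population regression of $g$ on $(1,\mu)$, and let $e=MY$. Ignoring the singularity would suggest the asymptotic variance $V^0=\sum_k\omega^2\|e\|^2\le V_{\rm ben}$.

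**Assumption 3.** *Each stratum has a nonrandom index set $S$ of size $q\ge1$ and a nonrandom vector $\zeta$ such that the following hold.*

1. *With probability tending to one, both $\hat\delta(a)$ vanish outside $S$ and $\mathbb P_1\{X_S(Y-\hat\mu_1)\}=\mathbb P_0\{X_S(Y-\hat\mu_0)\}$.*
2. *$q^3/n\to0$ and $|\hat\beta(a)-\beta|_1=o_p[\{q\log(2p)\}^{-1/2}]$.*
3. *$|(np_{[k]}\pi_0\pi_1)^{1/2}\{\tilde\beta(1)-\tilde\beta(0)\}-\zeta|_1=o_p(1)$ and $|X^\top\zeta|\le C$.*
4. *The eigenvalues of $P(X_SX_S^\top)$ lie in $[1/C,C]$, and ${\rm var}(\mu)\ge1/C$.*

Thus $q$ counts the coefficients fitted from the target data, and $\zeta$ is the scaled difference between the source fits. For GLM-P, $\zeta=0$. Parts (1) and (2) hold for maximum likelihood in fixed dimension, with $q=p$. For the lasso, they follow from the usual conditions for sign recovery. Put $H=P(wX_SX_S^\top)$.

**Proposition 1.** *Let $\beta^{(s)}$ be nonrandom with $|\tilde\beta(a)-\beta^{(s)}|_1=o_p(\lambda)$, and let $S$ be the support of $\delta=\beta-\beta^{(s)}$. Suppose Assumptions 1, 2 and 3(4) hold, $\{\log(2p)/n\}^{1/2}=o(\lambda)$, and*
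$$
q^3\lambda^2\log(2p)\to0,\qquad q^{1/2}\lambda=o\big(\min_{j\in S}|\delta_j|\big),\qquad \max_{j\notin S}|H^{-1}P(wX_SX_j)|_1\le1-1/C .
$$
*Then $|\hat\beta(a)-\beta|_1=O_p(q\lambda)$, and Assumptions 3(1) and 3(2) hold.*

Least squares is invariant to the scale of a regressor. The difference $\hat\mu_1-\hat\mu_0$ therefore remains in the regression as it tends to zero, and its direction is set by sampling noise.

Let $G$ be a centered Gaussian linear process with ${\rm cov}\{G(g),G(g')\}={\rm cov}(g,g')$, independent across strata. Define the random functions
$$
f=M\Big(w\big[X^\top\zeta+X_S^\top H^{-1}\{G(X_Sr)-P(wX_SX^\top\zeta)\}\big]\Big),\qquad
v=e-\frac{\langle e,f\rangle}{\|f\|^2}f .\tag{3.1}
$$
Throughout, $P$, $M$ and $G$ act on a random linear combination of functions with its coefficients held fixed.

**Assumption 4.** *In each stratum, $q$ and the law of $(Y,X_S,X^\top\beta,X^\top\zeta)$ do not depend on $n$. Almost surely, $f\ne0$ and $v\ne0$.*

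Being Gaussian, $f$ is almost surely nonzero unless it vanishes identically. The condition on $v$ is automatic unless $Y$ is a function of $X$.

**Theorem 1.** *Under Assumptions 1–4,*
$$
(\sqrt n\,\hat\tau^{\rm proj},\hat V)\xrightarrow{d}\Big(\sum_k\omega G(v),\ \sum_k\omega^2\|v\|^2\Big),\qquad
T_n\xrightarrow{d}T=\frac{\sum_k\omega G(v)}{(\sum_k\omega^2\|v\|^2)^{1/2}} .
$$

If the GLM is correct, then $v=e=r$ and $T$ is standard normal. Under misspecification, the same chance imbalance that enters $G(v)$ also selects $v$.

### 3.2 The worst-case type I error

Let $\chi_q$ denote the positive square root of a $\chi_q^2$ variable.

**Theorem 2.** *Suppose Assumptions 1–4 hold with $\zeta=0$.*

1. *If $K=1$, then $\Pr(|T|>z)\le\Pr(\chi_q>z)$ for every $z>0$.*
2. *For every $K$, $ET^2\le q$ and $Ee^{tT}\le e^{qt^2/2}$ for all $t$. If $q=1$, then $T\sim{\rm N}(0,1)$.*
3. *For every $K$ and $q\ge2$, there are populations with binary $Y(0)=Y(1)$ for which the law of $T^2$ for logistic GLM-P is arbitrarily close to $\chi^2_q$. They satisfy Assumptions 1–6 of Gu et al. (2026).*

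For $K=1$, the supremum over populations of the limiting rejection probability is therefore exactly $\Pr(\chi_q>z)$. Table 1 gives its values.

Table 1: Worst-case limiting type I error of the two-sided 5% test when $K=1$

| $q$ | 1 | 2 | 3 | 4 | 5 | 10 |
|---|---|---|---|---|---|---|
| Type I error (%) | 5.00 | 14.65 | 27.91 | 42.79 | 57.25 | 95.42 |

**Remark 1.** The proof also covers logistic maximum likelihood with an intercept and $q-1\ge2$ covariates. For $K=1$, the worst case in that class lies between $\Pr(\chi_{q-1}>z)$ and $\Pr(\chi_q>z)$.

**Remark 2.** Noise-driven directions produce nonstandard limits with weak instruments (Staiger and Stock, 1997) and singular hypotheses (Drton and Xiao, 2016). Fava (2026) and He and Yan (2026) study related nonregularity in cross-fitted statistics. The latter paper also finds a normal limit with inflated variance as the dimension grows. Here the treatment effect is a regular parameter, and the projection step alone creates the nonregularity.

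### 3.3 A diverging number of coefficients

Let $D=M(wX_S)$, and define
$$
\alpha_1={\rm tr}\{H^{-1}P(rX_SD^\top)\},\qquad
\alpha_2={\rm tr}\{H^{-1}P(DD^\top)H^{-1}P(r^2X_SX_S^\top)\},
$$
$$
e^*=e-\frac{\alpha_1}{\alpha_2}\,rX_S^\top H^{-1}P(eD),\qquad V^*=\sum_k\omega^2\|e^*\|^2 .
$$

**Theorem 3.** *Suppose Assumptions 1–3 hold with $\zeta=0$, $q\to\infty$, $\alpha_2\ge q/C$ and $V^*\ge1/C$. Then*
$$
\sqrt n\,\hat\tau^{\rm proj}/\sqrt{V^*}\xrightarrow{d}{\rm N}(0,1),\qquad \hat V-V^0\xrightarrow{P}0 .
$$
*For logistic GLM-P with binary $Y(0)=Y(1)$, under Assumptions 1–6 of Gu et al. (2026), the limit of $V^*/V_{\rm ben}$ can be arbitrarily large. The limiting type I error can thus be arbitrarily close to one.*

The extreme cases involve rare covariate patterns. The guarantee can also fail without them.

**Example 1.** Let $(U,Y)$ equal $(0,1)$, $(\log2,0)$ and $(\log4,1)$ with probabilities $0.2$, $0.3$ and $0.5$, and let $J$ indicate the third value. Let $\xi_1,\xi_2,\ldots$ be independent random signs, $p=n$ and $q=\lfloor n^{1/4}\rfloor$. Put $X_j=q^{-1/2}U+J(\xi_j-\bar\xi)$ for $j\le q$, where $\bar\xi$ averages the first $q$ signs, and $X_j=\xi_j$ otherwise. Take $\lambda\asymp(\log n\log\log n/n)^{1/2}$.

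Then $V^*/V^0\to1027/841$. The variance of logistic GLM-P exceeds the benchmark by 17.8%, and the 5% test has limiting size 7.6%.

## 4. Transfer learning

Suppose first that the source has no treatment effect and is large enough that its coefficient error is $o_p(n^{-1/2})$ in $\ell_1$. Then $\zeta=0$. Under Proposition 1, $q$ is the number of nonzero entries of $\beta-\beta^{(s)}$ for TL-P, and of $\beta$ for GLM-P. Transfer learning can therefore reduce the worst-case distortion. If only one coefficient per stratum needs correction, the test is valid by Theorem 2.

This protection is lost when the source has even a slight treatment effect.

**Theorem 4.** *Under Assumptions 1–4, with any $\zeta$,*
$$
\Pr(|T|>z)\le\Pr(\chi_{Kq+1}>z),\qquad z>0 .
$$
*Conversely, for every $K,q\ge1$, there are binary target and source populations with the following properties.*

1. *They satisfy the conditions of Theorem 2 of Gu et al. (2026), with $\ell_1$ coefficient distance $h=O(n^{-1/2}\log n)$.*
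2. *In the target, $Y(0)=Y(1)$. In the source, the treatment effect is positive and of order $n^{-1/2}$.*
3. *The limit of $\sqrt n\,\hat\tau^{\rm proj}$ for TL-P has positive mean, and the law of $T$ is arbitrarily close to that of $+\chi_{Kq}$.*

With four strata and one corrected coefficient in each, a one-sided 2.5% test can thus declare a positive target effect with probability approaching 42.8%. The unprojected transfer learning estimator remains valid in these populations, by Theorem 2 of Gu et al. (2026).

## 5. Valid inference via ridge projection

We no longer assume $H_0$. Let $\Psi=(\psi'\{X^\top\beta(0)\},\psi'\{X^\top\beta(1)\})^\top$, $\Sigma={\rm cov}(\Psi)$ and $\Gamma_a={\rm cov}\{\Psi,Y(a)\}$. Let $\hat\Sigma_a$ and $\hat\Gamma_a$ be their sample versions in arm $a$, computed from $\hat\Psi$.

Define $\hat\tau^\rho$ by (2.1) with $\hat\gamma_a=(\hat\Sigma_a+\rho I)^{-1}\hat\Gamma_a$. For stratum-specific vectors $\gamma\in\mathbb R^2$, put
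$$
V(\gamma)=\sum_kp_{[k]}\Big[\sum_{a=0}^1\frac{{\rm var}\{Y(a)-\Psi^\top\gamma\}}{\pi_a}+(\tau_{[k]}-\tau)^2\Big],
$$
where $\tau_{[k]}$ is the stratum treatment effect. Then $V(0)=V_{\rm ben}$. The choice $\gamma=(\pi_1,\pi_0)^\top$ gives the variance $V_{\rm glm}$ of the unprojected estimator, and $\min_\gamma V(\gamma)$ is the projection variance of Gu et al. (2026).

Let $V^\rho=V(\gamma^\rho)$, where $\gamma^\rho=(\Sigma+\rho I)^{-1}(\pi_0\Gamma_1+\pi_1\Gamma_0)$. Let $\hat V^\rho$ be its sample analogue, using the within-arm variances of $Y-\hat\Psi^\top(\hat\pi_0\hat\gamma_1+\hat\pi_1\hat\gamma_0)$.

**Theorem 5.** *Suppose Assumptions 1 and 2 hold, $0<\rho\le1$, $n\rho\to\infty$, $V^\rho\ge1/C$, and $|\hat\beta(a)-\beta(a)|_1^2\log(2p)=o_p(\rho)$. Then $\hat V^\rho-V^\rho\xrightarrow{P}0$ and*
$$
\sqrt n(\hat\tau^\rho-\tau)/\sqrt{\hat V^\rho}\xrightarrow{d}{\rm N}(0,1),\qquad
V^\rho\le V(\gamma)+\rho\sum_k\omega^2|\gamma|_2^2\quad\text{for every }\gamma .
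$$

In particular, $V^\rho\le V_{\rm ben}$ and $V^\rho\le V_{\rm glm}+O(\rho)$. If the eigenvalues of $\Sigma$ are bounded below, then $V^\rho=\min_\gamma V(\gamma)+O(\rho)$.

An admissible sequence $\rho\to0$ exists whenever $|\hat\beta(a)-\beta(a)|_1^2\log(2p)=o_p(1)$. This holds in the settings where Gu et al. (2026) obtain asymptotic normality. Since the population may vary with $n$, the theorem also covers alternatives approaching the null at any rate.

**Remark 3.** The idea of using a ridge penalty here is due to Jiang et al. (2023). Theorem 5 concerns its size. By the proof of Lemma S2, the residual variance of $\hat\mu_1$ given $\hat\mu_0$ has order $q/n$ under $H_0$, so a penalty of order $1/n$ does not dominate it.

## 6. Discussion

The rank condition used for projection estimators cannot be dropped. When it fails because the treatment has no effect, both validity and the efficiency guarantee can fail in arbitrarily large samples. We therefore recommend regularizing the projection when the working model may be misspecified.

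Our analysis concerns two arms. The lasso results use a common penalty and sign recovery, so they do not cover separately cross-validated penalties. The exact worst-case tail for $K>1$ remains open, as do the one-degree gaps in Remark 1 and Theorem 4. Finally, the extremal populations are constructed, and Table 1 should not be read as a prediction for a typical trial.

## Supplementary Materials

We condition on the assignments, stratum labels and offsets. The stratum-by-arm samples are then independent, each is i.i.d., and their sizes have order $n$ with probability tending to one. Within a stratum, put $m=n_0n_1/(n_0+n_1)$ and $\mathbb G_n=\sqrt m(\mathbb P_1-\mathbb P_0)$. Note that $p_{n[k]}(n/m)^{1/2}\xrightarrow{P}\omega$. Under $H_0$, $\mathbb G_ng$ has mean zero and variance ${\rm var}(g)$.

### S1. A stochastic expansion and the proof of Theorem 1

**Lemma S1.** *For $\varphi\in\{\psi',\psi''\}$, $|g(X)|\le1$ and $\epsilon\le1$,*
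$$
E\sup_{|b-\beta(a)|_1\le\epsilon}\big|\mathbb G_n[g\{\varphi(X^\top b)-\varphi(X^\top\beta(a))\}]\big|^2\le C\epsilon^2\log(2p).
$$

*Proof.* Center and symmetrize each arm with random signs $\varepsilon_i$. For $L$-Lipschitz maps $\varphi_i$ vanishing at zero, the contraction inequality gives
$$
E\sup_t\Big|\sum_i\varepsilon_i\varphi_i(t_i)\Big|^2\le4L^2E\sup_t\Big|\sum_i\varepsilon_it_i\Big|^2
$$
(Ledoux and Talagrand, 1991, Theorem 4.12). Apply it with $t_i=X_i^\top\{b-\beta(a)\}$, which is bounded. An arm of size $n'$ contributes at most $C\epsilon^2E|n'^{-1/2}\sum_i\varepsilon_iX_i|_\infty^2$. Hoeffding's inequality bounds this by $C\epsilon^2\log(2p)$. ∎

Define $f_n$ and $v_n$ by (3.1), with $\mathbb G_n$ in place of $G$.

**Lemma S2.** *Under $H_0$ and Assumptions 1–3, if $q/\|f_n\|^2=O_p(1)$ in every stratum, then*
$$
\sqrt n\,\hat\tau^{\rm proj}=\sum_k\omega\,\mathbb G_n(v_n)+o_p(1),\qquad \hat V=\sum_k\omega^2\|v_n\|^2+o_p(1).
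$$

*Proof.* Choose $\epsilon_n$ such that $\epsilon_n\{q\log(2p)\}^{1/2}\to0$ and $|\hat\beta(a)-\beta|_1\le\epsilon_n$ with probability tending to one.

*Step 1: the difference of the fits.* Let $\bar w$ be the average of $\psi''(X^\top b)$ over the segment from $\hat\beta(0)$ to $\hat\beta(1)$. Then
$$
F:=\sqrt m(\hat\mu_1-\hat\mu_0)=\bar w(\hat\eta+X_S^\top\hat u),
$$
where $\hat\eta=\sqrt mX^\top\{\tilde\beta(1)-\tilde\beta(0)\}$ and $\hat u=\sqrt m\{\hat\delta_S(1)-\hat\delta_S(0)\}$. With $\eta=X^\top\zeta$, we have $\sup|\hat\eta-\eta|=o_p(1)$ and $\sup|\bar w-w|=O_p(\epsilon_n)$.

For bounded nonrandom $g$, the matrix $(\mathbb P_a-P)(gX_SX_S^\top)$ has Frobenius norm $O_p(q/\sqrt n)=o_p(q^{-1/2})$. Hence $\mathbb P_1(\bar wX_SX_S^\top)=H+o_p(q^{-1/2})$ in operator norm. Also, $\mathbb P_1(\bar w\hat\eta X_S)=P(w\eta X_S)+o_p(1)$ in $\ell_2$.

Assumption 3(1) and Lemma S1, summed over the $q$ coordinates, give
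$$
\mathbb P_1(X_SF)=\mathbb G_n\{X_S(Y-\hat\mu_0)\}=\mathbb G_n(X_Sr)+o_p(1)\quad\text{in }\ell_2 .
$$
Therefore $|\hat u-u_n|_2=o_p(1)$, where $u_n=H^{-1}\{\mathbb G_n(X_Sr)-P(w\eta X_S)\}$ and $|u_n|_2=O_p(\sqrt q)$.

Put $F^*=w(\eta+X_S^\top u_n)$, so that $f_n=MF^*$. We have
$$
F-F^*=(\bar w-w)\hat\eta+(\bar w-w)X_S^\top\hat u+w(\hat\eta-\eta)+wX_S^\top(\hat u-u_n).
$$
It follows that
$$
\mathbb P_a(F-F^*)^2=o_p(1),\qquad \mathbb G_n(F-F^*)=o_p(\sqrt q).\tag{S1}
$$
For the second assertion, apply Lemma S1 to the first two terms, using Cauchy–Schwarz over $S$ for the second. Apply Chebyshev's inequality to the third. For the fourth, use $|\mathbb G_n(wX_S)|_2=O_p(\sqrt q)$.

*Step 2: the regression coefficients.* Let $c,d$ be the population slopes of $Y,F^*$ on $\mu$, with an intercept. Let $\hat c_a,\hat d_a$ be the corresponding sample slopes of $Y,F$ on $\hat\mu_0$ in arm $a$. Denote the sample residual of $Y$ by $\hat e_a$ and the residual variance of $F$ by $s_a^2$.

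Since ${\rm var}(\mu)\ge1/C$, both $\hat c_a-c$ and $\sup|\hat e_a-e|$ are $O_p(\epsilon_n+n^{-1/2})=o_p(q^{-1/2})$. For $g\in\{1,\mu,e\}$, Cauchy–Schwarz gives $(\mathbb P_a-P)(gF^*)=O_p(q/\sqrt n)$. Moreover, $PF^{*2}=O_p(q)$ and $(\mathbb P_a-P)F^{*2}=o_p(q)$. Together with (S1), these bounds yield
$$
\hat d_a=d+o_p(1),\qquad \mathbb P_a(\hat e_aF)=\langle e,f_n\rangle+o_p(1),\qquad s_a^2=\|f_n\|^2+o_p(q).
$$

The vector $\vartheta=H^{-1}P(eD)$ has bounded Euclidean norm. Thus $\langle e,f_n\rangle=\mathbb G_n(rX_S^\top\vartheta)+O(1)=O_p(1)$. Consequently,
$$
\hat b_a:=\mathbb P_a(\hat e_aF)/s_a^2=b+o_p(1/q),\qquad b:=\langle e,f_n\rangle/\|f_n\|^2=O_p(1/q).
$$

*Step 3: the estimator and its variance.* Successive orthogonalization gives
$$
\hat\Psi^\top\hat\gamma_a=\hat c_a\hat\mu_0+\hat b_a(F-\hat d_a\hat\mu_0).
$$
We have $\mathbb G_n(\hat\mu_0-\mu)=o_p(1)$, $d=O_p(\sqrt q)$ and $\mathbb G_nf_n=O_p(q)$. Hence, for both values of $a$,
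$$
\mathbb G_n(Y-\hat\Psi^\top\hat\gamma_a)=\mathbb G_n(e-bf_n)+o_p(1)=O_p(1).
$$
This proves the first expansion.

Next, $\hat\sigma_a^2=\mathbb P_a\hat e_a^2-\hat b_a^2s_a^2=\|v_n\|^2+o_p(1)$. The coefficient bounds show that $\hat\Psi^\top(\hat\gamma_1-\hat\gamma_0)$ has empirical norm $o_p(1)$. The last term of $\hat V$ is $o_p(1)$ under $H_0$. This proves the second expansion. ∎

*Proof of Theorem 1.* The functions $e$, $X_Sr$, $D$ and $M(w\eta)$ form a finite collection with a fixed law. Their images under $\mathbb G_n$ converge jointly to their images under $G$, independently across strata. Assumption 4, Lemma S2 and the continuous mapping theorem complete the proof. ∎

### S2. Proof of Proposition 1

We use the primal–dual argument of Wainwright (2009), one arm at a time. Put $\Delta=\tilde\beta(a)-\beta^{(s)}$ and $\sigma={\rm sign}(\delta_S)$. By symmetrization and Hoeffding's inequality, the largest entries of $\mathbb P_a(Xr)$ and $(\mathbb P_a-P)(wXX^\top)$ are $O_p[\{\log(2p)/n\}^{1/2}]=o_p(\lambda)$.

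Consider the convex function
$$
u\mapsto\mathbb P_a\{\psi(X^\top\beta+X^\top\Delta+X_S^\top u)-YX_S^\top u\}+\lambda\sigma^\top u .
$$
Its gradient at zero has norm $O_p(\sqrt q\lambda)$. With probability tending to one, its Hessian is bounded below by a positive multiple of $I$ on $|u|_2\le q^{-1/2}$. Since $q\lambda\to0$, its minimizer satisfies $|\hat u|_2=O_p(\sqrt q\lambda)$. Hence $\delta_S+\hat u$ has sign $\sigma$ with probability tending to one.

Extend $\delta_S+\hat u$ by zeros. At this candidate, Taylor expansion shows that the $j$th loss derivative is $P(wX_jX_S^\top)\hat u+R_j$, where
$$
\max_j|R_j|=o_p(\lambda)+O_p(|\Delta|_1+|\hat u|_2^2)=o_p(\lambda).
$$
On $S$ we have $H\hat u=-\lambda\sigma-R_S$. Outside $S$, the derivatives are therefore at most $(1-1/C)\lambda+o_p(\lambda)$ in absolute value. The candidate thus solves the lasso problem.

By strict convexity of $\psi$, all solutions share their fitted values and loss gradient. They are consequently supported on $S$, where the sample Gram matrix is invertible, so the solution is unique. Both scores in Assumption 3(1) equal $\lambda\sigma$. Finally, $|\hat\beta(a)-\beta|_1\le|\Delta|_1+|\hat u|_1=O_p(q\lambda)$, which with the rate conditions gives Assumption 3(2). ∎

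### S3. The upper bounds in Theorems 2 and 4

In one stratum, let $g_1,\ldots,g_{q'}$ be an orthonormal basis for the span of the entries of $X_Sr$. These functions are centered and $q'\le q$. The vector $N=(G(g_j))_j$ is standard normal, and $v$ is a function of $N$.

Write $v/\|v\|=\sum_jc_jg_j+v^\perp$, with $v^\perp$ orthogonal to every $g_j$. On that orthogonal complement, $G$ is independent of $N$. Thus $T_{[k]}=G(v)/\|v\|$ has the representation
$$
T_{[k]}=c^\top N+(1-|c|_2^2)^{1/2}Z,\qquad Z\sim{\rm N}(0,1)\text{ independent of }N.\tag{S2}
$$

If $\zeta=0$, then $f$ is linear in $N$. Hence $v$ and $c$ depend only on the line spanned by $N$. Condition on the direction $N/|N|_2$, which is independent of the length. Then
$$
T_{[k]}=a|N|_2+bZ
$$
for constants with $a^2+b^2\le1$.

Let $N',N''$ be independent standard normal vectors in $\mathbb R^{q'}$. The last variable has the same law as
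$$
(aN'+bN'')^\top N'/|N'|_2 .
$$
Its absolute value is at most $|aN'+bN''|_2$, which is stochastically at most $\chi_q$. This proves Theorem 2(1).

Now condition on the line in each stratum. Then $T=\sum_ka_kT_{[k]}$ with fixed weights satisfying $\sum_ka_k^2=1$. The $T_{[k]}$ are independent and symmetric, and each $|T_{[k]}|$ is stochastically at most $\chi_q$. Hence $ET^2\le q$. Also,
$$
E\chi_q^{2j}=q(q+2)\cdots(q+2j-2)\le q^j(2j-1)!!,
$$
so $E\cosh(t\chi_q)\le e^{qt^2/2}$. Multiplying over strata gives the exponential bound. If $q=1$, then $v$ is nonrandom and $T$ is standard normal. This proves Theorem 2(2).

For general $\zeta$, apply (S2) in the direct sum of the strata to the unit vector proportional to $(\omega_{[k]}v_{[k]})_k$. Then $N$ has dimension at most $Kq$, and Cauchy–Schwarz gives $T^2\le|N|_2^2+Z^2$. This proves the upper bound in Theorem 4. ∎

### S4. Construction of the populations

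Use the logistic model, equal allocation, the same law in each stratum, and $Y(0)=Y(1)=Y$. Put $\ell=\log2$. The covariates will satisfy $X^\top\beta=U$ for a scalar $U$.

**The base law.** The law of $(U,Y)$ from Example 1 has the following values, where $\bar e=e/\|e\|$.

| Atom | Probability | $U$ | $Y$ | $\mu$ | $w$ | $r$ | $\bar e$ |
|---|---|---|---|---|---|---|---|
| $o_1$ | $1/5$ | $0$ | $1$ | $1/2$ | $1/4$ | $1/2$ | $1$ |
| $o_2$ | $3/10$ | $\ell$ | $0$ | $2/3$ | $2/9$ | $-2/3$ | $-3/2$ |
| $o_3$ | $1/2$ | $2\ell$ | $1$ | $4/5$ | $4/25$ | $1/5$ | $1/2$ |

Direct calculation gives $Pr=P(Ur)=0$ and
$$
\|e\|=\frac9{20},\quad \langle wU,\bar e\rangle=-\frac{\ell}{50},\quad P(wU^2)=\frac{29\ell^2}{75},\quad \langle Ur,\bar e\rangle=\frac{2\ell}5,\quad \|Ur\|^2=\frac{16\ell^2}{75}.\tag{S3}
$$

**Perturbations.** We may add an atom $o_4=(-L,1)$ with mass $\theta$. We may also add $o_5=({\rm logit}(-r_0),0)$ with mass $\theta'$, where $-1<r_0<0$. Adjust the first three masses to preserve total mass one and $Pr=P(Ur)=0$. This linear system has determinant $-2\ell/3$. Its solution therefore tends to the base masses as the contributions of the added atoms tend to zero.

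Let $J$ indicate one chosen atom, and write $r_0$ for the value of $r$ there. This agrees with the notation for $o_5$.

**Covariates.** Let the $\xi_j$ be independent random signs, independent of $(U,Y)$. Let $\bar\xi$ denote their average over the block in which it appears.

- *Design I.* Set $X_j=q^{-1/2}U+J(\xi_j-\bar\xi)$ and $\beta_j=q^{-1/2}$ for $j\le q$.
- *Design II.* Set $X_j=J\xi_j$ for $j\le q$. With $s=\lceil\log n\rceil$, set $X_j=s^{-1/2}U+\xi_j-\bar\xi$ and $\beta_j=s^{-1/2}$ for $q<j\le q+s$.

All other covariates equal $\xi_j$, and all other entries of $\beta$ are zero. Take $S=\{1,\ldots,q\}$, $p=n$, $q\le n^{1/4}$ and $\lambda\asymp(\log n\log\log n/n)^{1/2}$.

In both designs $P(Xr)=0$, so $\beta$ is the population coefficient. The covariates and linear predictor are bounded. The eigenvalues of the covariance and second moment matrices are bounded above and away from zero, and $P(wX_SX_j)=0$ for $j\notin S$. Assumptions 1–6 of Gu et al. (2026) therefore hold with their $M_{n[k]}=\log\log n$. Proposition 1 applies to Design I with $\beta^{(s)}=0$.

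**The limit experiment.** The span of $X_S$ contains orthonormal functions $\phi_j$, each equal to $J$ times a linear combination of the signs. In Design I, $q-1$ of them and $U$ form a basis. In Design II, $q$ of them form a basis.

The $\phi_j$ are orthogonal to every function of $(U,Y)$. On their support, $w$ is constant and $r=r_0$. Since (3.1) is invariant to the basis of this span,
$$
f=f_0+r_0\sum_jG(\phi_j)\phi_j .
$$
In Design I, $f_0=M(wU)G(Ur)/P(wU^2)$. In Design II with $\zeta=c\beta$, $f_0=cM(wU)$.

Write $f_0/r_0=y\bar e+g$ with $g\perp e$. Put $Q=\sum_jG(\phi_j)^2$ and $R^2=\|g\|^2+Q$. Then
$$
\frac{G(v)}{\|e\|}=\frac{R^2G(\bar e)-y\{G(g)+Q\}}{y^2+R^2},\qquad
\frac{\|v\|^2}{\|e\|^2}=\frac{R^2}{y^2+R^2}.\tag{S4}
$$
The chi-squared variable $Q$ is independent of the restriction of $G$ to functions of $(U,Y)$. For fixed $q$, Assumption 4 holds whenever there is at least one $\phi_j$.

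### S5. Proof of Theorem 2(3) and Remark 1

First take $K=1$. Use Design I with all five atoms, $J$ indicating $o_5$, and $\theta=L^{-3/2}$. Then $Q\sim\chi^2_{q-1}$.

For fixed large $L$ and fixed $r_0$, let $\theta'\to0$. By continuity of (S4), the law of $T$ tends to that given by (S4) with inner products computed on the first four atoms. It suffices to study this law as $L\to\infty$.

On these atoms, the range of $M$ is spanned by $\bar e$ and a unit vector $\nu$ orthogonal to $1,\mu,Y$. Solving the three orthogonality equations gives, for any function $\varphi$,
$$
\langle\varphi,\nu\rangle=\{1+o(1)\}\sqrt\theta\,\{\varphi(o_4)+c_1\varphi(o_1)+c_3\varphi(o_3)\},\qquad (c_1,c_3)\to(-8/3,\,5/3).
$$
In particular, $\|\nu-\theta^{-1/2}1_{o_4}\|\to0$. Also, $\langle wU,\nu\rangle\sim c_*\sqrt\theta$ with $c_*=8\ell/15$.

Let $H_*=\lim P(wU^2)>0$ and $Z=G(\nu)$. Since $L\sqrt\theta\to\infty$,
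$$
G(Ur)=-L\sqrt\theta\,\{Z+o_p(1)\}.
$$
Choose $r_0=-L\theta c_*/H_*$, which lies in $(-1,0)$ for large $L$. Then $g=x\nu$, where
$$
x=\frac{\langle wU,\nu\rangle G(Ur)}{r_0P(wU^2)}=Z+o_p(1).
$$
Moreover, $|y|\xrightarrow{P}\infty$, because $\langle wU,\bar e\rangle\to-\ell/50\ne0$. Equation (S4) now gives
$$
T^2=\frac{(xZ+Q)^2}{x^2+Q}+o_p(1)=Z^2+Q+o_p(1).
$$
The limit is $\chi_q^2$. For $K>1$, use this population in every stratum and let $p_{[1]}\to1$.

For Remark 1, retain the first $q$ covariates, add an intercept and set $\lambda=0$. The population intercept is zero because $Pr=0$. With $U^\circ=U-P(wU)/Pw$,
$$
f_0=\frac{M(wU^\circ)G(U^\circ r)}{P(wU^{\circ2})}+\frac{M(w)G(r)}{Pw}.
$$
Here $P(wU)/Pw\to68\ell/59$. Replacing $U$ by $U^\circ$ above gives $c_*=176\ell/177$ and $\langle wU^\circ,\bar e\rangle\to-\ell/118$. The second term changes $x$ by $O_p(\sqrt\theta/|r_0|)=o_p(1)$, and its contribution to $y$ is of smaller order than that of the first. Thus the limit is again $\chi^2_q$, now with $q+1$ fitted coefficients. ∎

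### S6. Proof of Theorem 3 and Example 1

Since $f_n=D^\top H^{-1}\mathbb G_n(X_Sr)$, both $\mathbb G_nf_n$ and $\|f_n\|^2$ have the form $\mathbb G_n(W)^\top\mathbb G_n(W')$. Their means are $\alpha_1$ and $\alpha_2$, respectively. In each case, $W$ and $W'$ are centered $q$-vectors whose covariance matrices have bounded operator norm, and $P(W^\top W')^2\le Cq^2$.

Separating the diagonal and off-diagonal terms bounds each variance by
$$
Cn^{-1}P(W^\top W')^2+2\,{\rm tr}\{{\rm cov}(W){\rm cov}(W')\}=O(q^2/n+q)=o(q^2).
$$
Thus Lemma S2 applies, and $\mathbb G_nf_n/\|f_n\|^2=\alpha_1/\alpha_2+o_p(1)$, where $\alpha_1/\alpha_2$ is bounded. Since $\langle e,f_n\rangle=\mathbb G_n(rX_S^\top\vartheta)=O_p(1)$,
$$
\mathbb G_nv_n=\mathbb G_ne^*+o_p(1),\qquad \|v_n\|^2=\|e\|^2+o_p(1).
$$
We have $Pe^*=0$, $Pe^{*2}\le C$ and $Pe^{*4}\le Cq=o(n)$. Lyapunov's theorem proves the normal limit.

In Design I, $\alpha_1=r_0(q-1)+O(1)$ and $\alpha_2=r_0^2(q-1)+O(1)$. Hence
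$$
e^*\to e-\frac{\langle e,wU\rangle}{r_0P(wU^2)}\,Ur .\tag{S5}
$$
Omit $o_4$ and let $J$ indicate $o_5$. Let $\theta'\to0$ and then $r_0\to0$. By (S3), the norm of (S5) diverges, whereas ${\rm var}(Y)\le1/4$. Since $V^0\le V_{\rm ben}$, both remaining assertions of the theorem follow.

For Example 1, use the base law with $r_0=1/5$. Then (S5) equals $(9/20)\{\bar e+15Ur/(58\ell)\}$, and
$$
\frac{V^*}{V^0}\to1+2\cdot\frac{15}{58}\cdot\frac25+\Big(\frac{15}{58}\Big)^2\frac{16}{75}=\frac{1027}{841}.
$$
Finally, $V^0/V_{\rm ben}=27/28$. These two ratios give the stated figures. ∎

### S7. The lower bound in Theorem 4

Use Design II with the base law, $J$ indicating $o_3$, and equally likely strata. Fix $c>0$. Let the source have $n^2$ units, the same covariate law, and a correctly specified logistic model with
$$
\beta^{(s)}(0)=\beta-n^{-1/2}(\log n)1_S,\qquad
\beta^{(s)}(1)=\beta^{(s)}(0)+c\,(np_{[k]}\pi_0\pi_1)^{-1/2}\beta .
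$$
Since $X^\top\beta=U\ge0$, the source effect is positive and of order $n^{-1/2}$. The distance $h=\max_a|\beta-\beta^{(s)}(a)|_1$ is $O(n^{-1/2}\log n)$. It meets the similarity conditions $h<s(\log p/n)^{1/2}$ and $h(M_{n[k]}\log p)^{1/2}\to0$ of Gu et al. (2026).

Take a source penalty of order $(\log n\log\log n)^{1/2}/n$, as their assumptions prescribe. Section S2, applied to each source arm, gives $|\tilde\beta(a)-\beta^{(s)}(a)|_1=o_p(n^{-1/2})$. Thus Assumption 3(3) holds with $\zeta=c\beta$. Also, $|\tilde\beta(a)-\beta^{(s)}(0)|_1=O_p\{(s/n)^{1/2}\}=o_p(\lambda)$. Proposition 1 therefore applies to the target fit.

In (S4), we now have $g=0$, $y=-c\ell/10$ and $Q\sim\chi_q^2$. Hence
$$
E\,G(v)=-\|e\|\,y\,E\{Q/(y^2+Q)\}>0 .
$$
As $c\to\infty$, almost surely,
$$
T=\frac{\sum_kQ_{[k]}\{G_{[k]}(\bar e)-y\}/(y^2+Q_{[k]})}{\{\sum_kQ_{[k]}/(y^2+Q_{[k]})\}^{1/2}}\longrightarrow\Big(\sum_kQ_{[k]}\Big)^{1/2}\sim\chi_{Kq}.\qquad∎
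$$

### S8. Proof of Theorem 5

Put $\Lambda=(\Sigma+\rho I)^{-1/2}$, $\Phi=\Lambda(\Psi-P\Psi)$ and $\hat\Phi=\Lambda(\hat\Psi-P\Psi)$. Then ${\rm cov}(\Phi)\preceq I$ and $|\Phi|_2\le C\rho^{-1/2}$, so $P|\Phi|_2^4\le C/\rho=o(n)$.

The coefficient condition and Lemma S1 give $\sup|\hat\Phi-\Phi|_2=o_p(1)$ and $\mathbb G_n(\hat\Phi-\Phi)=o_p(1)$. Chebyshev's inequality then yields
$$
\Lambda(\hat\Sigma_a+\rho I)\Lambda=I+o_p(1),\qquad \Lambda\hat\Gamma_a=\Lambda\Gamma_a+o_p(1),
$$
where $|\Lambda\Gamma_a|_2\le C$. Thus $\Lambda^{-1}\hat\gamma_a=\Lambda\Gamma_a+o_p(1)$. With $g=(\Psi-P\Psi)^\top\gamma^\rho$, we obtain
$$
\hat\tau^\rho-\tau=\sum_kp_{n[k]}\big[(\mathbb P_1-P)\{Y(1)-g\}-(\mathbb P_0-P)\{Y(0)-g\}\big]+\sum_k(p_{n[k]}-p_{[k]})\tau_{[k]}+o_p(n^{-1/2}).
$$

Since $Pg^2\le C$ and $Pg^4=o(n)$, the first sum satisfies a central limit theorem given the design. The second depends only on the stratum labels and satisfies the multinomial central limit theorem. Taking characteristic functions conditionally shows that their variances add to $V^\rho$. The same moment and coefficient bounds give $\hat V^\rho-V^\rho=o_p(1)$.

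Finally, expanding the variances gives
$$
V(\gamma)=V(0)+\sum_k\omega^2\{\gamma^\top\Sigma\gamma-2\gamma^\top(\pi_0\Gamma_1+\pi_1\Gamma_0)\}.
$$
Hence $\gamma^\rho$ minimizes $V(\gamma)+\rho\sum_k\omega^2|\gamma|_2^2$, which proves the inequality. ∎
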